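# Privacy Implications of Arbitrary Shufflers

Claude

*Autonomous unpublished manuscript*

## Abstract

The shuffle model of differential privacy assumes a uniformly random, perfectly hidden permutation. Shufflers that are local by design, or that leak through side channels, have been analyzed only in special cases. We characterize the power of an *arbitrary* shuffler for aggregation: any distribution over permutations, with any side information given to the adversary.

For secure summation, we show that split-and-mix is optimal on every shuffler, up to an additive $O(\log^2 n)$ bits in the length of the sum and the usual cost of the security parameter. This yields an exact capacity formula. For differentially private counting, we show that every shuffler behaves like $\kappa$ separate trusted curators, for an explicit quantity $\kappa\in[1,n]$. At constant $\epsilon$, every protocol has mean squared error $\Omega(\kappa)$, and polylogarithmically many runs of the shuffler achieve $O(\kappa)$.

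As consequences, every $d_\sigma$-private shuffler with connected groups supports central accuracy, and an open question on imperfect shuffling has a positive answer. The main tool is a leftover hash lemma that controls all partitions of the data owners at once.

## 1 Introduction

The accuracy available under differential privacy (DP) depends on whom the data owners trust. At constant $\epsilon$, a trusted curator can count the ones among $n$ private bits with mean squared error $O(1)$. Under local DP (LDP), the best error is $\Theta(n)$ (Chan et al., 2012). Anonymous communication can close this gap, but how much of it closes depends on the quality of the anonymity. Consider an example.

> **Problem.** A health agency wants to count the infected households in a region. Each household holds one bit. Reports travel through a relay network that an adversary can watch.

The network could treat the reports in three ways.

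> **Strategy 1.** Forward every report with the name of its sender.

> **Strategy 2.** Mix all reports uniformly at random and leak nothing else.

> **Strategy 3.** Mix each report mostly with reports from nearby households, and leak some timing information.

**Strategy 1** is LDP. **Strategy 2** is the shuffle model, where a few messages per data owner give the accuracy of a curator (Balle et al., 2020; Ghazi et al., 2020). **Strategy 3** stands for everything in between. Meehan et al. (2021) proposed such shufflers deliberately, to tune the granularity at which data can be learned. Ghazi et al. (2023) studied them as a model of imperfect implementations. Both works prove guarantees for particular families. Neither determines the limits of a given shuffler. We therefore ask: ***for an arbitrary shuffler, what is the best privacy and accuracy that any protocol can obtain, and at what granularity is the data hidden?***

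Our answer rests on one measurement. Split the data owners into blocks, and ask how much information it takes to tell the adversary which block each message came from. If some partition is cheap to reveal, then every accurate protocol exposes its block sums. We prove that cheap partitions are essentially the only obstacle.

This work makes three contributions.

- **Optimal secure aggregation on every shuffler.** We characterize the achievable security by a smooth min-entropy over partitions (Thm. 4.1). The result needs no symmetry and no independence between messages. It gives the exact capacity of every shuffler (Cor. 4.2).
- **The privacy–accuracy trade-off of every shuffler.** We define the *curator number* $\kappa$, which is $n$ for LDP and $1$ for uniform shuffling. Up to a polylogarithmic factor in the number of messages, it determines both the granularity at which data is hidden and the optimal error of DP counting (Thms. 4.3 and 4.4).
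- **Guarantees for weak shufflers.** A $d_\sigma$-private shuffler with connected groups gives central accuracy for every finite privacy parameter. For $\alpha$-imperfect shufflers, a constant number of messages suffices up to $\alpha=0.99\ln n$, where the previous range was $\alpha\le(\log\log n)/80$ (Thm. 5.1).

## 2 Related Work

**Uniform shuffling.** The shuffle model goes back to Bittau et al. (2017) and Cheu et al. (2019). Split-and-mix is due to Ishai et al. (2006). Balle et al. (2020) and Ghazi et al. (2020) gave essentially tight analyses for the uniform shuffler. From the former we take the unshuffled share and the graph formed by two shuffles. The field-size lower bound of the latter corresponds to our partition into singletons. Bitansky et al. (2025) showed that every function on a finite domain reduces, with statistical security, to one secure sum.

**Non-uniform shuffling.** Meehan et al. (2021) introduced $d_\sigma$-privacy and achieved it with the Mallows model. Zhou and Shi (2022) proved amplification of LDP by differentially oblivious shufflers. Balle et al. (2023) analyzed one structured shuffler. The closest work is Ghazi et al. (2023), who proved split-and-mix secure for independent, nearly uniform shufflers. Our results differ in that they (1) hold for all shufflers and (2) come with a lower bound for each individual shuffler.

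**Techniques.** Thm. 4.1 is modeled on the leftover hash lemma (Impagliazzo et al., 1989) and its smooth converse (Renner and Wolf, 2005). Minima over partitions also appear in multiterminal key agreement (Csiszár and Narayan, 2004), a different task. Several steps adapt known ideas:

- Posterior resampling is used in the proof of the spread lemma by Mossel et al. (2022).
- Our optimal hint plays the role of the density-restoring partition of Göös et al. (2017).
- Lemma A.1 is an entropic relative of cut counting (Karger, 1993) and of dual shatter function bounds (Chazelle and Welzl, 1989).
- McGregor et al. (2010) observed that DP leaves each input bit unpredictable.

## 3 Background

**Notations.** There are $n\ge2$ data owners. Logarithms and entropies are natural, and all random variables are discrete. For a partition $P$ of $[n]$, $|P|$ is its number of blocks. We write $P\preceq Q$ if $P$ refines $Q$. The common refinement is $P\wedge Q$, and the finest common coarsening is $P\vee Q$.

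Let $\mathbb A$ be an abelian group of order $q\ge2$. For $\mathbf x\in\mathbb A^n$, put $x_B=\sum_{i\in B}x_i$ and $\mathbf x_P=(x_B)_{B\in P}$. Let $K_P=\{\mathbf v\in\mathbb A^n:\mathbf v_P=0\}$. Finally,
$$\lambda_n=3\ln n\cdot\ln(en).$$

### 3.1 Privacy and Security

Let $V(\mathbf x)$ be the adversary's view on input $\mathbf x$.

**Definition 3.1.** A protocol is *$(\epsilon,\delta)$-DP* if $\Pr[V(\mathbf x)\in O]\le e^\epsilon\Pr[V(\mathbf x')\in O]+\delta$ for all events $O$ and all $\mathbf x,\mathbf x'$ that differ in one entry.

**Definition 3.2.** A summation protocol over $\mathbb A$ has *error* $\gamma$ if, on every input, it outputs $\sum_ix_i$ with probability at least $1-\gamma$. It is *$\delta$-secure* if the views of any two inputs with the same sum are within total variation distance $\delta$.

### 3.2 Split-and-Mix

> **Algorithm 1.** Owner $i$ draws $m$ independent uniform shares from $\mathbb A$. Let $u_i$ be their sum. The owner sends the shares through the shuffler and sends $x_i-u_i$ in the clear. The analyst adds up all messages.

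This protocol has error $0$.

## 4 Data Privacy and Arbitrary Shuffling

### 4.1 Problem Setting

Owner $i$ has $m$ message slots $(i,1),\dots,(i,m)$.

**Definition 4.1 (Shuffler).** An *$m$-message shuffler* $\mathcal S$ is a random pair $(\sigma,Z)$, independent of the inputs and of the protocol's coins. Here $\sigma$ is a bijection from the output positions $[nm]$ to the slots, and $Z$ is side information with finitely many values.

The *owner map* $\Pi:[nm]\to[n]$ is the first coordinate of $\sigma$. For a partition $P$, the map $\Pi_P$ sends each position to the block that contains its owner. We write $\mathcal S^L$ for $L$ independent copies of $\mathcal S$ run side by side.

In a protocol, each owner computes one clear message and $m$ shuffled messages from its input, private coins and public coins. Owners may use different randomizers, and messages may have any length. The adversary's view $V$ consists of the public coins, the clear messages, the *ordered* shuffled sequence $Y$, and $Z$.

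As usual in the shuffle model, the analyst's output depends only on the public coins, the clear messages and the *bag* of shuffled messages. Owners remain free to write their identity or location into any message.

### 4.2 Definition of Spread and Curator Number

**Key Insight.** To hide the $|P|$ block sums behind their total, a protocol must hide $|P|-1$ group elements. The only secret that can mask them is $\Pi_P$. We therefore measure the uncertainty in $\Pi_P$ per additional block.

**Definition 4.2 (Spread and defect).** The *defect* $\Delta_{\mathcal S}(\ell)$ is the least value of $1-\Pr[\mathcal E]$ over events $\mathcal E$, determined by $(\Pi,Z)$ and fresh coins, such that
$$\Pr[\Pi_P=w,\ \mathcal E\mid Z=z]\le e^{-\ell(|P|-1)}\qquad\text{for all }P,w,z.$$
The shuffler is *$\ell$-spread* if $\Delta_{\mathcal S}(\ell)=0$.

The defect measures whether the owners can be separated at all. The next quantity measures into how many pieces.

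**Definition 4.3 (Curator number).** A *hint* is a pair $J=(P,\Pi_P)$, where $P$ is a random partition generated from $(\Pi,Z)$ and fresh coins. For $\ell>0$,
$$\kappa_{\mathcal S}(\ell)=\max_J\Big\{\mathbb E|P|-\tfrac1\ell\, I(J;\Pi\mid Z)\Big\}.$$

The maximum exists by compactness. It lies in $[1,n]$. Both $\Delta_{\mathcal S}$ and $\kappa_{\mathcal S}$ are nondecreasing in $\ell$.

For example, suppose $k$ disjoint groups are shuffled uniformly and independently. Then $\kappa=k$ for all $\ell\le\ln2$ (App. A.9). In contrast, a random cyclic rotation sends every message to a uniform position, yet it has $\kappa\ge n-(\ln n)/\ell$, because revealing it entirely costs only $\ln n$.

### 4.3 Privacy Implications

**Secure aggregation.** The defect determines the best possible security.

**Theorem 4.1.** *Let $\mathcal S$ be any shuffler and $\mathbb A$ any abelian group of order $q$.*

*(a) Every $\delta$-secure summation protocol on $\mathcal S$ with error $\gamma$ satisfies*
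$$\delta+4\gamma\ge\Delta_{\mathcal S}(\ln q).$$

*(b) For every $s\ge0$, Algorithm 1 on $\mathcal S$ is $\delta$-secure with*
$$\delta=\Delta_{\mathcal S}(\ln q+\lambda_n+s)+2e^{-s/2}.$$

Suppose some protocol, perhaps tailored to $\mathcal S$, securely sums $b$-bit numbers. Then split-and-mix sums numbers of $b-O(\log^2n+s)$ bits on the same shuffler, with the same number of messages and nearly the same security. Over many runs the loss is negligible.

**Corollary 4.2 (Capacity).** *Let*
$$C(\mathcal S)=\min_{|P|\ge2}\frac{H(\Pi_P\mid Z)}{|P|-1}.$$
*Consider summation on $\mathcal S^L$ over groups of order $q_L$, where $(\ln q_L)/L\to r$. If $r<C(\mathcal S)$, then Algorithm 1 is $o(1)$-secure. If $r>C(\mathcal S)$, then every protocol has $\delta+4\gamma\ge1-o(1)$.*

**Granularity.** A shuffler may be too weak to hide everything except the total. It then hides everything except a few block sums.

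**Theorem 4.3.** *Let $\mathcal S$ be any shuffler, $\ell>0$, $\kappa=\kappa_{\mathcal S}(\ell)$ and $0<\delta\le1/2$. For every group of order $q$, there are a fixed partition $P^*$ with fewer than $4\kappa$ blocks and a number*
$$L=O\Big(\Big(1+\frac{\ln q+\ln^2n+\ln(1/\delta)}{\ell}\Big)\ln(2\kappa)\ln\frac n\delta\Big)$$
*with the following property. Under Algorithm 1 on $\mathcal S^L$, any two inputs with $\mathbf x_{P^*}=\mathbf x'_{P^*}$ have views within total variation distance $\delta$.*

This guarantee involves no prior. Whatever correlations an inference attack exploits, it can be simulated up to error $\delta$ from the block sums alone.

**Differential privacy.** The same number governs accuracy.

**Theorem 4.4.** *Let $\mathcal S$ be any shuffler, $\epsilon>0$ and $0<\delta\le1/(2n)$. Put $\kappa=\kappa_{\mathcal S}\big(1/(2+2e^\epsilon)\big)$. Consider estimating $\sum_ix_i$ for $\mathbf x\in\{0,1\}^n$.*

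*(a) On uniformly random inputs, every $(\epsilon,\delta)$-DP protocol on $\mathcal S$ has mean squared error at least*
$$\frac{\kappa}{8(1+e^\epsilon)}.$$

*(b) For some $L=O(e^\epsilon\ln^4(n/\delta))$, there is an $(\epsilon,\delta)$-DP protocol on $\mathcal S^L$ whose mean squared error on every input is at most*
$$\frac{32\,\kappa\, e^\epsilon}{(e^\epsilon-1)^2}.$$

For $\epsilon\ge1$, both bounds are $\Theta(\kappa e^{-\epsilon})$ with absolute constants. This is the error of $\kappa$ curators who each publish a noisy count.

**Discussion.** Two consequences are worth noting.

- Since $\kappa_{\mathcal S}(\ell)\ge n-H(\Pi\mid Z)/\ell$, a shuffler must keep $\Omega(n)$ bits secret to achieve error $o(n)$ at constant $\epsilon$. Large anonymity sets are not enough, as the rotation shows.
- Shufflers obey a dichotomy. If $C(\mathcal S)=0$, then $Z$ determines some $\Pi_P$ with $|P|\ge2$. Hence $\Delta_{\mathcal S^L}(\ln q)\ge1/2$ for all $L$ and $q$, and secure summation is impossible. If $C(\mathcal S)>0$, then every finite sum can be computed securely. By the reduction of Bitansky et al. (2025), so can every finite function, including functions that depend on the order of the data.

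### 4.4 Hashing with a Shuffler

In Algorithm 1, the sequence $Y$ is uniform on $\mathbb A^{nm}$ and independent of $(\Pi,Z)$. The mask is
$$u_i=\sum_{k:\,\Pi(k)=i}Y_k .$$
Thus $\mathbf u=\mathbf u(\Pi,Y)$ is a hash of the secret $\Pi$ with public seed $Y$. If $\Pi_Q$ is constant, then $Y$ determines $\mathbf u_Q$. We want the rest of $\mathbf u$ to be uniform, that is, we want the deficiency
$$D=(n-|Q|)\ln q-H(\mathbf u\mid Y)$$
to be small. The next theorem is the core of the paper. It is stated without side information, since we apply it to conditional laws.

**Theorem 4.5.** *Let $\Pi$ be a random owner map, and let $Q$ be a fixed partition for which $\Pi_Q$ is constant. Let $\ell=\ln q+\lambda_n+s$ with $s\ge0$. Suppose that every hint $J=(P,\Pi_P)$ with $P\preceq Q$ satisfies*
$$I(J;\Pi)\ge\ell\,(\mathbb E|P|-|Q|).\tag{1}$$
*Then $D\le e^{-s}$.*

A direct second moment argument takes a union bound over $2^{n-1}-1$ cuts, and so it needs $\ell$ of order $n$. We avoid that union bound as follows.

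Resample $\Pi$ from its posterior, and let $R$ be the finest partition on which the two samples agree. The deficiency can be large only if $R$ has high entropy given $\Pi$. But independent copies of a high-entropy partition cut the owners into many pieces. Revealing those copies would be a cheap hint with many blocks, which (1) forbids.

## 5 Evaluation

We evaluate these quantities analytically on shufflers from the literature, asking two questions.

**Q1.** What follows from order privacy alone?

**Q2.** What is the capacity of the Mallows shuffler?

### 5.1 Results

**Q1.** Let $\Gamma$ be a graph on $[n]$. Call a shuffler *$(\alpha,\Gamma)$-swap-private* if, for every edge $ij$ and every $t\in[m]$, exchanging slots $(i,t)$ and $(j,t)$ changes the probability of any value of $(\sigma,Z)$ by a factor of at most $e^\alpha$. This covers two known notions.

- A shuffler is $(\alpha,\mathcal G)$-$d_\sigma$-private if permuting the inputs within any one group of $\mathcal G$ changes output probabilities by a factor of at most $e^\alpha$ (Meehan et al., 2021). Apply this to a sequence of distinct values. It follows that $m$ independent runs of such a data-independent shuffler are swap-private, where $\Gamma$ joins owners who share a group.
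- A shuffler is $\alpha$-imperfect if every transposition changes the probability of a permutation by a factor of at most $e^\alpha$ (Ghazi et al., 2023). Here $\Gamma$ is complete. This holds both for $m$ separate shufflers and for a single shuffler on all $nm$ messages.

**Theorem 5.1.** *Let $\mathcal S$ be an $(\alpha,\Gamma)$-swap-private $m$-message shuffler.*

*(a) If $\Gamma$ is connected, then $\mathcal S$ is $m\ln(1+e^{-\alpha})$-spread. Hence $m=O\big(e^\alpha(\ln q+\ln^2n+\ln(1/\delta))\big)$ messages make Algorithm 1 $\delta$-secure.*

*(b) If $\Gamma$ is complete, then Algorithm 1 is $\sqrt{2nq\rho^m}$-secure, where $\rho=2e^\alpha\ln(en)/n$.*

By (a) and the noise addition in App. A.7, a connected chain of overlapping groups is enough for central accuracy, even if every group has size two. Connectivity cannot be dropped. Shuffling each of $k$ components separately is $d_\sigma$-private with $\alpha=0$, but has $\kappa\ge k$ for any number of runs.

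By (b), for any fixed $c>0$, $\alpha\le(1-c)\ln n$ and large $n$, it suffices to take
$$m=O\Big(1+\frac{\ln(q/\delta)}{\ln n}\Big).$$
This is the same order as for a perfect shuffler. Ghazi et al. (2023) needed $\alpha\le(\log\log n)/80$, an extra factor $e^{4\alpha}$, and separate shufflers. They asked whether their result extends to a single shuffler on all messages, and (b) shows that it does. The clear share can also be sent through that shuffler, by adding its position to $Z$.

**Q2.** The Mallows shuffler with dispersion $\theta\ge0$ picks a permutation with probability proportional to $e^{-\theta d}$, where $d$ is its Kendall distance from a reference permutation.

**Proposition 5.2.** *The Mallows shuffler is $\ell_\theta$-spread, where*
$$\ell_\theta=\frac1{n-1}\sum_{j=2}^n\ln\big(1+e^{-\theta}+\dots+e^{-(j-1)\theta}\big).$$
*Its capacity lies in $[\ell_\theta,\ell_\theta+1]$. The capacity of the uniform shuffler is exactly $\ln(n!)/(n-1)$.*

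## 6 Conclusion

The value of a shuffler for aggregation is determined by the cost of revealing partitions, and split-and-mix nearly attains that value on every shuffler. Our model has one round, data-independent shuffling and no colluding owners. The lower bounds assume an analyst who reads only the bag of shuffled messages. We leave open whether $\lambda_n$ can be reduced to $O(\log n)$, how small $L$ can be in Thm. 4.4, and the sharp dependence on $\epsilon$ as $\epsilon\to0$.

## A Appendix

### A.1 Background Cntd.

We use four standard facts.

**(F1) Donsker–Varadhan inequality.** For jointly distributed $A,B$ and a function $F$,
$$\mathbb E F(A,B)\le I(A;B)+\ln\mathbb E\, e^{F(A',B)},$$
where $A'$ is a copy of $A$ independent of $B$.

**(F2) Cost of a hint.** Condition on a value of $Z$, and put $\mu(P,w)=\Pr[\Pi_P=w]$ for fixed $P,w$. Given $J=(P,w)$, the posterior of $\Pi$ is supported on a set of prior probability $\mu(P,w)$. Hence $I(J;\Pi)\ge\mathbb E\ln(1/\mu(J))$. In particular, an $\ell$-spread law satisfies (1) with $Q=\{[n]\}$.

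**(F3) From deficiency to views.** Suppose $\Pi_Q$ is constant, and let $\boldsymbol\xi$ be independent and uniform on $K_Q$. Then $D$ is the KL divergence of $(Y,\mathbf u)$ from $(Y,\mathbf u+\boldsymbol\xi)$. By Pinsker's inequality, these are within total variation distance $\sqrt{D/2}$. The law of $(Y,\mathbf x-\mathbf u-\boldsymbol\xi)$ depends only on $\mathbf x_Q$. So inputs with $\mathbf x_Q=\mathbf x'_Q$ have views within $\sqrt{2D}$.

**(F4) Block transcripts.** Run any protocol on independent inputs $X_1,\dots,X_n$. For a fixed $P$, let $T_P$ consist of the public coins, the clear messages, and the bag of shuffled messages of each block. Then:

- The analyst's output is a function of $T_P$. Any coins of the analyst may be counted as public.
- The inputs of different blocks are independent given $T_P$. Indeed, once the public coins are fixed, each block produces its part of $T_P$ independently.
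- The pair $(\mathbf X,T_P)$ is independent of $(\Pi,Z)$ and of any hint, jointly.
- $T_P$ can be computed from $V$ and $\Pi_P$.

For $j=(P,w)$, let $t_j(V)$ be the transcript computed from $V$ as if $\Pi_P=w$. Decoders are extended arbitrarily to transcripts of probability zero.

### A.2 Entropy of a Random Partition

**Lemma A.1.** *Let $R$ be a random partition that refines a fixed $Q$. Let $R_1,R_2,\dots$ be independent copies, and put $M(d)=\mathbb E|R_1\wedge\dots\wedge R_d|-|Q|$. Then*
$$H(R)\le3\ln n\,\Big(1+\sum_{d=1}^{n-1}\frac{M(d)}{d(d+1)}\Big).$$

*Proof.* Let $b(i)$ be the least element of the block of $i$ in $R$. Define $b_t(i)$ likewise for $R_t$. By the chain rule,
$$H(R)=\sum_ih_i,\qquad h_i=H\big(b(i)\mid b(1),\dots,b(i-1)\big).$$
If $i$ is least in its block of $Q$, then $h_i=0$. From now on, $i$ ranges over the other owners.

Let $\tau_i$ be the first $d\ge1$ for which $i$ is least in its block of $R_1\wedge\dots\wedge R_d$, capped at $n$. Counting blocks by their least elements gives
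$$\sum_i\Pr[\tau_i\le d]=M(d)\qquad(d<n).\tag{2}$$

Fix $i$ and write $\tau=\tau_i$. Let $U_t=(b_t(j))_{j<i}$, $U=(U_1,\dots,U_n)$ and $W=(b_1(i),\dots,b_\tau(i))$. We evaluate $H(W\mid U)$ in two ways.

Given $U$, the variables $b_t(i)$ are independent, with conditional laws $p(\cdot\mid U_t)$, and $\tau$ is a stopping time for them. So the conditional probability of the observed $W$ is $\prod_{t\le\tau}p(b_t(i)\mid U_t)$. The event $\{\tau\ge t\}$ is independent of $R_t$. Therefore
$$H(W\mid U)=\sum_{t=1}^n\Pr[\tau\ge t]\,h_i=h_i\,\mathbb E\tau .$$

On the other hand, some $j<i$ shares a block with $i$ in all of $R_1,\dots,R_{\tau-1}$. For this $j$ we have $b_t(i)=b_t(j)$ for all $t<\tau$. Thus $W$ is determined by $U$ and the triple $(\tau,j,b_\tau(i))\in[n]^3$, and $H(W\mid U)\le3\ln n$.

By Jensen's inequality,
$$h_i\le3\ln n\cdot\mathbb E\frac1\tau=3\ln n\,\Big(\frac1n+\sum_{d=1}^{n-1}\frac{\Pr[\tau\le d]}{d(d+1)}\Big).$$
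Sum over $i$ and apply (2). ∎

### A.3 Proof of Thm. 4.5

**Step 1: resampling.** Draw $\Pi'$ from the conditional law of $\Pi$ given $(Y,\mathbf u)$, conditionally independently of $\Pi$. The pair $(\Pi,\Pi')$ is exchangeable, $\Pi'$ is independent of $Y$, and $\mathbf u(\Pi',Y)=\mathbf u$. Hence
$$H(\mathbf u\mid Y)=I(\Pi';\mathbf u,Y)=I(\Pi';\Pi,Y)=I(\Pi';\Pi)+I(\Pi';Y\mid\Pi).$$

Form the graph on $[n]$ with an edge $\{\Pi(k),\Pi'(k)\}$ for every position $k$. Let $R$ be its partition into connected components. Then $R\preceq Q$ and $\Pi_R=\Pi'_R$.

The homomorphism $y\mapsto\mathbf u(\Pi,y)-\mathbf u(\Pi',y)$ is the incidence map of this graph. Its image is $K_R$, which has $q^{n-|R|}$ elements. Since $Y$ lies in its kernel,
$$I(\Pi';Y\mid\Pi)=nm\ln q-H(Y\mid\Pi,\Pi')\ge(n-\mathbb E|R|)\ln q.$$
We obtain, without using (1),
$$D\le(\mathbb E|R|-|Q|)\ln q-I(\Pi;\Pi').\tag{3}$$

**Step 2: the components form a hint.** Let $J=(R,\Pi_R)$ and $a=I(J;\Pi)/\ell$. By (1), $\mathbb E|R|-|Q|\le a$. The hint $J$ is a function of $(\Pi',R)$, so
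$$\ell a\le I(\Pi;\Pi')+H(R\mid\Pi')=I(\Pi;\Pi')+H(R\mid\Pi).$$
The equality uses exchangeability. Substituting in (3),
$$D\le H(R\mid\Pi)-(\lambda_n+s)\,a.\tag{4}$$

**Step 3: the components have low entropy.** Let $F$ be the indicator of $R\ne Q$, and put $p=\mathbb EF$. Then $p\le\mathbb E|R|-|Q|\le a$.

Let $J_1,\dots,J_d$ be conditionally independent copies of $J$ given $(\Pi,F)$, with partitions $R_1,\dots,R_d$. Each $J_t$ determines $F$. By conditional independence,
$$I(J_1,\dots,J_d;\Pi)\le I(F;\Pi)+d\,I(J;\Pi\mid F)\le d\,I(J;\Pi)=d\ell a.$$
These copies determine the hint whose partition is $R_1\wedge\dots\wedge R_d$. So (1) gives
$$\mathbb E|R_1\wedge\dots\wedge R_d|-|Q|\le da .$$

When $F=0$, all the copies equal $Q$. Apply Lemma A.1 to the law of $R$ given $\Pi=\pi$ and $F=1$, and sum with weights $\Pr[\Pi=\pi,F=1]$. This gives
$$H(R\mid\Pi,F)\le3\ln n\,\Big(p+\sum_{d=1}^{n-1}\frac a{d+1}\Big)\le\lambda_na.$$
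Thus $H(R\mid\Pi)\le h(p)+\lambda_na$, where $h$ is the binary entropy. By (4),
$$D\le h(p)-sa\le h(p)-sp\le\ln(1+e^{-s})\le e^{-s}.\qquad∎$$

### A.4 Proof of Thm. 4.1

**Part (a).** Let $\mathbf X$ be uniform on $\mathbb A^n$.

**Lemma A.2.** *For each $P$ there is a decoder $g_P$ with $\Pr[g_P(T_P)\ne\mathbf X_P]\le4\gamma$.*

*Proof.* Let $\tilde{\mathbf X}$ be a conditionally independent copy of $\mathbf X$ given $T_P$. Each of the two totals equals the analyst's output except with probability $\gamma$. So the totals differ with probability at most $2\gamma$.

Given $T_P$, the block sums are independent, and adding an independent variable cannot increase collision probability. So for any fixed set of blocks, the two sums over that set also differ with probability at most $2\gamma$.

If $\mathbf X_P\ne\tilde{\mathbf X}_P$, then the sums over a uniformly random set of blocks differ with probability at least $1/2$. Hence $\Pr[\mathbf X_P\ne\tilde{\mathbf X}_P]\le4\gamma$. The most likely value of $\mathbf X_P$ given $T_P$ is at least as good a guess as $\tilde{\mathbf X}_P$. ∎

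Fix $Z=z$. Let $j=(P,w)$ range over pairs with $|P|\ge2$. Write $P_j=P$ and $c_j=q^{-(|P|-1)}$, and write $\pi\in j$ if $\pi_P=w$.

Let $\Delta_z$ be the defect of the conditional law at level $\ln q$, so that $\Delta_{\mathcal S}(\ln q)=\mathbb E\Delta_Z$. Then $1-\Delta_z$ is the maximum of $\sum_\pi f(\pi)$ subject to
$$0\le f(\pi)\le\Pr[\Pi=\pi\mid z],\qquad\sum_{\pi\in j}f(\pi)\le c_j.$$
By linear programming duality, there are weights $y_j\ge0$ such that
$$\Delta_z=\mathbb E\big[\min\{1,y(\Pi)\}\mid z\big]-\sum_jy_jc_j,\qquad y(\pi)=\sum_{j\ni\pi}y_j.$$
Using the weights for the observed $Z$, define the test
$$\phi(\mathbf x,V)=\min\Big\{1,\sum_jy_j\,\mathbf 1\big[g_{P_j}(t_j(V))=\mathbf x_{P_j}\big]\Big\}.$$

First let $\mathbf x=\mathbf X$ be the true input, and keep only the terms with $\Pi\in j$. By (F4) and Lemma A.2, each of their indicators equals $1$ with probability at least $1-4\gamma$ given $(\Pi,Z)$. Since $\min\{1,\vartheta y\}\ge\vartheta\min\{1,y\}$ for $\vartheta\in[0,1]$,
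$$\mathbb E\,\phi(\mathbf X,V(\mathbf X))\ge\mathbb E\min\{1,y(\Pi)\}-4\gamma.$$

Next let $\mathbf X'$ be a fresh uniform vector with the same total as $\mathbf X$. Given $\mathbf X$ and $V(\mathbf X)$, the vector $\mathbf X'_P$ is uniform over $q^{|P|-1}$ values. Hence
$$\mathbb E\,\phi(\mathbf X',V(\mathbf X))\le\mathbb E\sum_jy_jc_j .$$

The pair $(\mathbf X',V(\mathbf X))$ has the law of $(\mathbf X,V(\mathbf X'))$. By security, the two expectations of $\phi$ differ by at most $\delta$. Therefore $\delta\ge\Delta_{\mathcal S}(\ln q)-4\gamma$.

**Part (b).** Let $\ell=\ln q+\lambda_n+s$, and let $\mathcal E$ attain $\Delta_{\mathcal S}(\ell)$. Fix $z$ and put $g=\Pr[\mathcal E\mid z]$. We claim that, given $z$, the views of two inputs with equal sums are within $1-g+2e^{-s/2}$.

This is trivial if $g<e^{-s}$. Otherwise, the law of $\Pi$ given $z$ and $\mathcal E$ is $(\ell+\ln g)$-spread, and $s+\ln g\ge0$. By (F2) and Thm. 4.5, its deficiency is at most $e^{-s}/g$. By (F3), the distance given $z$ is at most $1-g+g\sqrt{2e^{-s}/g}$, which proves the claim. Now average over $z$. ∎

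### A.5 Proof of Cor. 4.2

On $\mathcal S^L$, let $\iota_P$ be minus the logarithm of the conditional probability of the observed $\Pi_P$ given the side information. It is a sum of $L$ i.i.d. terms with mean $H_P=H(\Pi_P\mid Z)$, computed for one copy. So $\iota_P/L\to H_P$ in probability for each of the finitely many $P$.

Suppose $r<r'<C(\mathcal S)$. Let $\mathcal E$ be the event that $\iota_P\ge Lr'(|P|-1)$ for all $P$. It has probability $1-o(1)$ and satisfies Def. 4.2 at level $Lr'$. Apply Thm. 4.1(b) with $s=\sqrt L$.

Suppose $r>C(\mathcal S)$. Choose $P$ and $\eta>0$ with $H_P+\eta<r(|P|-1)$. Given the side information, at most $e^{L(H_P+\eta)}$ values of $\Pi_P$ have $\iota_P\le L(H_P+\eta)$. So every event $\mathcal E$ that satisfies Def. 4.2 at level $\ln q_L$ has
$$\Pr[\mathcal E]\le o(1)+e^{L(H_P+\eta)}q_L^{-(|P|-1)}=o(1).$$
Apply Thm. 4.1(a). ∎

### A.6 Proof of Thm. 4.3

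**Lemma A.3.** *For every integer $k\ge1$, $\kappa_{\mathcal S^k}(k\ell)\le\kappa_{\mathcal S}(\ell)$.*

*Proof.* Let $(\Pi^t,Z^t)$ be the $t$-th copy. Let $J$ be a hint for $\mathcal S^k$ with partition $P$. Then $J^t=(P,\Pi^t_P)$ is a hint for the $t$-th copy, with the other copies acting as coins. Since the copies are independent,
$$I(J;\Pi^1,\dots,\Pi^k\mid Z^1,\dots,Z^k)\ge\sum_tI(J^t;\Pi^t\mid Z^t)\ge k\ell\,\big(\mathbb E|P|-\kappa_{\mathcal S}(\ell)\big).\qquad∎$$

Set
$$k_0=\lceil4\kappa\rceil,\qquad p=\frac1{2\log_2k_0},\qquad r=\Big\lceil\frac2p\ln\frac{2n}\delta\Big\rceil,\qquad\eta=\frac\delta{4r},$$
$$\ell_1=\ln q+\lambda_n+2\ln\frac1\eta,\qquad k=\Big\lceil\frac{2\ell_1}\ell\Big\rceil,\qquad L=kr.$$
This $L$ has the stated order. We regard $\mathcal S^L$ as $r$ independent *epochs*, each a copy of $\mathcal S^k$.

**Step 1: one epoch.** In this step, $(\Pi,Z)$ refers to $\mathcal S^k$. Let $J=(Q,\Pi_Q)$ attain $\kappa_{\mathcal S^k}(\ell_1)$. The maximum is at least $1$, so $I(J;\Pi\mid Z)\le\ell_1(\mathbb E|Q|-1)$. By Lemma A.3,
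$$\kappa\ge\kappa_{\mathcal S^k}(2\ell_1)\ge\mathbb E|Q|-\tfrac12(\mathbb E|Q|-1).$$
Hence
$$\mathbb E|Q|\le2\kappa-1.\tag{5}$$

For every value $(j,z)$ of positive probability, the conditional law of $\Pi$ satisfies (1) at level $\ell_1$ relative to $Q$. To see this, suppose some refining hint violates (1). Let $J'$ be that hint on the event $(J,Z)=(j,z)$, and let $J'=J$ elsewhere. Then
$$I(J';\Pi\mid Z)\le I(J;\Pi\mid Z)+I(J';\Pi\mid J,Z),$$
so $J'$ has a strictly larger objective than $J$. This is a contradiction.

By Thm. 4.5 and (F3), replacing the epoch's mask $\mathbf u$ by $\mathbf u+\boldsymbol\xi$, with $\boldsymbol\xi$ uniform on $K_Q$, changes the law of $(J,Z,Y,\mathbf u)$ by at most $\eta$.

**Step 2: a fixed partition.** Say that $Q$ *crosses* a split of a set into two nonempty parts if some block of $Q$ meets both parts. Start from $\{[n]\}$. As long as some block has a split that is crossed with probability less than $p$, perform that split. We claim that the process stops before it reaches $k_0$ blocks.

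Otherwise, the first $k_0-1$ splits form a binary tree with $k_0$ leaves. At each internal node, call the child with fewer leaves *light*, breaking ties arbitrarily. Call a leaf *good* if $Q$ crosses none of the splits at which that leaf lies on the light side.

A leaf lies on the light side of at most $\log_2k_0$ splits, so it is good with probability at least $1/2$. No block of $Q$ meets two good leaves, because the split at their lowest common ancestor is not crossed. Hence $\mathbb E|Q|\ge k_0/2\ge2\kappa$, contradicting (5).

Let $P^*$ be the final partition. It has fewer than $4\kappa$ blocks, and every split of one of its blocks is crossed with probability at least $p$.

**Step 3: combining epochs.** Let $Q_1,\dots,Q_r$ be the independent partitions of the epochs. Fix $B\in P^*$, and let $c_t$ be the number of blocks of $Q_1\vee\dots\vee Q_t$ that meet $B$, with $c_0=|B|$.

If $c_t\ge2$, then $Q_{t+1}$ joins each of these blocks to another one with probability at least $p$. Thus
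$$\mathbb E[c_{t+1}-1]\le(1-p/2)\,\mathbb E[c_t-1].$$
Summing over $B$, we get $P^*\preceq Q_1\vee\dots\vee Q_r$ except with probability $ne^{-pr/2}\le\delta/2$.

The full mask is the sum of the masks of the epochs. Make the replacement from Step 1 in every epoch, at a total cost of $r\eta$. Given the hints, the added term is uniform on
$$K_{Q_1}+\dots+K_{Q_r}=K_{Q_1\vee\dots\vee Q_r}.$$
On the event above, this subgroup contains $K_{P^*}$, so the modified view depends only on $\mathbf x_{P^*}$. The two original views are therefore within $2r\eta+\delta/2=\delta$. ∎

### A.7 Proof of Thm. 4.4

**Part (a).** Let $\mathbf X$ be uniform on $\{0,1\}^n$, with block sums taken over the integers. Put $\beta=1/(1+e^\epsilon)$, so that $\kappa=\kappa_{\mathcal S}(\beta/2)$. Let $J=(P,\Pi_P)$ be an optimal hint, and let $\mathrm{MSE}$ be the error of the protocol.

*Accuracy reveals most block sums.* For a fixed partition $P$, (F4) gives
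$$\mathrm{MSE}\ge\mathbb E\operatorname{Var}\Big(\sum_iX_i\Bigm|T_P\Big)=\sum_{B\in P}\mathbb E\operatorname{Var}(X_B\mid T_P).$$
An integer variable differs from its mode no more often than from an independent copy of itself. That probability is at most twice its variance.

Let $g_{P,B}(T_P)$ be the conditional mode of $X_B$. For $j=(P,w)$, let $W_j$ be the number of blocks $B$ with $g_{P,B}(t_j(V))\ne X_B$. At the true hint we have $t_J(V)=T_P$. So, by the independence in (F4),
$$\mathbb EW_J\le2\,\mathrm{MSE}.\tag{6}$$

*Privacy makes block sums hard to guess.* Let
$$\beta_i=\min_{b\in\{0,1\}}\Pr[X_i=b\mid V,X_1,\dots,X_{i-1}].$$
Let $\mu_b$ be the law of $(V,X_1,\dots,X_{i-1})$ given $X_i=b$. Averaging the DP inequality over the other inputs gives $\sum(\mu_{1-b}-e^\epsilon\mu_b)_+\le\delta$. By Bayes' rule,
$$\mathbb E(\beta-\beta_i)_+\le\sum_{b}\frac\beta2\sum(\mu_{1-b}-e^\epsilon\mu_b)_+\le\beta\delta.\tag{7}$$

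Fix $j=(P,w)$ and condition on $V$. Reveal $X_1,\dots,X_n$ in order. Whether the guess for $B$ is wrong is decided at step $i=\max B$. Given the past, it is wrong with probability at least $\beta_i$. Since $1-(1-e^{-1})\beta_i\le e^{-\beta_i/2}$, iterating over the steps gives
$$\mathbb E[e^{F_j}\mid V]\le1,\qquad F_j=\frac12\sum_{B\in P}\beta_{\max B}-W_j.$$

*Combining the two.* Apply (F1) conditionally on $Z$, which is part of $V$. The hint is generated from $(\Pi,Z)$ and fresh coins, so
$$\mathbb EF_J\le I(J;\mathbf X,V\mid Z)\le I(J;\Pi\mid Z).$$
By (6) and (7), $\mathbb EF_J\ge\frac\beta2(\mathbb E|P|-n\delta)-2\,\mathrm{MSE}$. Therefore
$$2\,\mathrm{MSE}\ge\frac\beta2(\kappa-n\delta)\ge\frac{\beta\kappa}4,$$
where the last step uses $n\delta\le1/2$ and $\kappa\ge1$.

**Part (b).** Apply Thm. 4.3 with $\mathbb A=\mathbb Z_{2n}$ and $\ell=\beta/2$. This gives $L=O(e^\epsilon\ln^4(n/\delta))$. Choose one leader in each block of $P^*$. Each leader adds to its bit an independent integer, equal to $v$ with probability proportional to $e^{-\epsilon|v|}$. All owners then run Algorithm 1.

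*Privacy.* Let $\mathbf x'$ differ from $\mathbf x$ at owner $i$. Let $\mathbf x''$ be the integer vector obtained by making the same change of $\pm1$ at the leader of $i$ instead. For each value of the noise, $\mathbf x'$ and $\mathbf x''$ give the same block sums, so their views are within $\delta$. Shifting one leader's noise by one changes its probabilities by a factor of at most $e^\epsilon$. Hence
$$\Pr[V(\mathbf x')\in O]\le\Pr[V(\mathbf x'')\in O]+\delta\le e^\epsilon\Pr[V(\mathbf x)\in O]+\delta.$$

*Accuracy.* Let $\nu$ be the total noise. The analyst learns $\sum_ix_i+\nu$ modulo $2n$, and outputs the cyclically nearest element of $\{0,\dots,n\}$. On that set, cyclic distance equals ordinary distance, so the error is at most $2|\nu|$. Each of the fewer than $4\kappa$ noise terms has mean zero and variance $2e^\epsilon/(e^\epsilon-1)^2$. The bound follows. ∎

### A.8 Proof of Thm. 5.1

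**Part (a).** Fix $P$, $w$ and $z$. Since $\Gamma$ is connected, we can order the blocks as $B_0,\dots,B_{k-1}$ so that each $B_j$ with $j\ge1$ contains an owner $v_j$ adjacent to an owner $v'_j$ in an earlier block.

Color each slot by the index of its owner's block. For $\Lambda\subseteq[k-1]\times[m]$, define a coloring $c_\Lambda$ as follows. For $j=1,\dots,k-1$ in order, exchange the colors of $(v_j,t)$ and $(v'_j,t)$ for every $t$ with $(j,t)\in\Lambda$.

These colorings are distinct. Just before step $j$, slot $(v_j,t)$ has color $j$ and slot $(v'_j,t)$ has a smaller color. So the exchanges of the last step can be read off from $c_\Lambda$ and undone, and then likewise for each earlier step.

Hence the events $\{c_\Lambda\circ\sigma=w\}$ are disjoint. By swap privacy, each has conditional probability at least $e^{-\alpha|\Lambda|}\Pr[\Pi_P=w\mid z]$. Summing over $\Lambda$ gives
$$(1+e^{-\alpha})^{m(k-1)}\Pr[\Pi_P=w\mid z]\le1.$$
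The bound on $m$ follows from Thm. 4.1(b).

**Part (b).** Call $t$ the *round* of slot $(i,t)$. Give the adversary the round of every position, and condition on this information and on $Z$. Swap privacy is preserved. By (3) with $Q=\{[n]\}$ and (F1),
$$D\le\ln\mathbb E\,q^{|R|-1},$$
where $R$ is now the component partition of two *independent* owner maps $\Pi,\Pi'$.

Let $R_t$ be the component partition formed by the edges of the first $t$ rounds. Thus $|R_0|=n$ and $R_m=R$. Fix $\Pi$, and fix $\Pi'$ on the rounds before $t$. The edges of round $t$ define a permutation $f$ of $[n]$, which sends the $\Pi'$-owner of each position to its $\Pi$-owner.

Exchanging two values of $f$ changes its conditional probability by a factor of at most $e^\alpha$. So if we expose the values of $f$ one at a time, and $e'$ values remain unused, then any particular value comes next with probability at most $e^\alpha/e'$.

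Suppose $k=|R_{t-1}|\ge2$. Expose $f$ block by block on the $k-1$ smallest blocks, in increasing order of size. Say that a block *closes* if exposing its last owner completes a cycle of $f$. Exactly one unused value does this. At the last owner of the $b$-th block, at least $(k-b)n/k$ values are unused. So that block closes with conditional probability at most
$$p_b=\frac{e^\alpha k}{(k-b)n},\qquad\text{and}\qquad\frac1{k-1}\sum_{b=1}^{k-1}p_b\le\rho.$$

Every block of $R_t$ is invariant under $f$. If it avoids the one unexposed block of $R_{t-1}$, then its last exposed owner completes a cycle. So $|R_t|-1$ is at most the number of blocks that close. For $x\ge1$, the AM–GM inequality gives
$$\mathbb E\big[x^{|R_t|-1}\mid\text{past}\big]\le\prod_{b=1}^{k-1}\big(1+(x-1)p_b\big)\le\big(1+(x-1)\rho\big)^{|R_{t-1}|-1}.$$
This also holds when $k=1$.

Iterating from $t=m$ down to $t=1$ yields $\mathbb E\,q^{|R|-1}\le(1+(q-1)\rho^m)^{n-1}$. Thus $D\le nq\rho^m$, and (F3) completes the proof. ∎

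### A.9 Proof of Prop. 5.2

After relabeling owners and positions, $\Pr[\Pi=\pi]=e^{-\theta\operatorname{inv}(\pi)}/\psi_n$. Here $\operatorname{inv}$ counts inversions, and
$$\psi_b=\prod_{j=2}^b\big(1+e^{-\theta}+\dots+e^{-(j-1)\theta}\big).$$
The factors increase with $j$. So $\ln\psi_b\le(b-1)\ell_\theta$ for $b\le n$, with equality at $b=n$.

A permutation with $\pi_P=w$ is determined by its relative orders inside the blocks. It has at least as many inversions as those orders have in total. Hence
$$\Pr[\Pi_P=w]\le\frac{\prod_{B\in P}\psi_{|B|}}{\psi_n}\le e^{-\ell_\theta(|P|-1)}.$$
This proves the spread bound, which implies $C(\mathcal S)\ge\ell_\theta$.

For the upper bound, use the partition into singletons. We have $H(\Pi)=\ln\psi_n+\theta\,\mathbb E\operatorname{inv}(\Pi)$. For $\theta>0$, the inversion count is a sum of $n-1$ truncated geometric variables, each with mean at most $1/(e^\theta-1)\le1/\theta$. Thus $C(\mathcal S)\le\ell_\theta+1$. For $\theta=0$ the second term vanishes, so $C(\mathcal S)=\ell_0=\ln(n!)/(n-1)$. ∎

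Finally, consider the example of Sec. 4.2, and let $Q$ be the partition into the $k$ groups. Revealing $\Pi_Q$ costs nothing, so $\kappa\ge k$. A uniform shuffle of $b\ge2$ owners is $(\ln2)$-spread, because $b!\ge2^{b-1}$. Hence
$$\Pr[\Pi_P=w]\le2^{-(|P\wedge Q|-k)}\le2^{-(|P|-k)}.$$
By (F2), $\kappa\le k$ for all $\ell\le\ln2$.
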